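# Learning mixed equilibria from counts using the imprecise Dirichlet model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much imprecision players need in order to learn to play a mixed equilibrium when, as in fictitious play, they retain only the counts of their opponent's past strategies. Each player knows only his own payoffs. He uses a best reply to some belief allowed by an imprecise Dirichlet model, whose prior weight $w_t$ is a nondecreasing, concave, sublinear function of the round $t$. If $w_t/\log t\to\infty$, then for every compact set of nondegenerate two-player games there are such rules whose mixed strategies converge to an equilibrium with chance as close to one as desired, once a large enough constant is added to the weights. If the rules must be stable, which is a local Lipschitz condition, the same holds with $\sqrt{t\log\log t}$ in place of $\log t$. Neither order of growth can be improved. The second lower bound comes from an estimate, valid for any number of players, that also gives a lower law of the iterated logarithm with the sharp constant.

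*Key words:* learning, fictitious play, imprecise Dirichlet model, mixed equilibria, uncoupled rules

*MSC:* 91A26, 60F15, 91A35

## 1 Introduction

This paper is about players who meet repeatedly in a finite game and who summarize the past by counting. As in fictitious play [2], each of them treats his opponent's moves as independent draws from an unknown mixed strategy. He therefore ignores their order, and his own past moves too.

Quaeghebeur and de Cooman [18] describe such a player with Walley's imprecise Dirichlet model or IDM [21]. The counts and a prior weight determine a set of beliefs, and any best reply to one of these is optimal. They prove that limits of play are equilibria. They also ask whether the optimal strategies converge, and suggest using the freedom of choice among them to obtain desirable behavior. We take up this question for the mixed strategies actually used, rather than for their time averages.

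Can this freedom be used to learn an equilibrium? With a constant weight it cannot, if the equilibrium is regular and requires randomization. So we let the weight $w_t$ grow, concavely and sublinearly, and ask how fast it must grow. For nondegenerate two-player games, and players who know only their own payoffs, the answer depends on whether the rules must be *stable*. This is a local Lipschitz condition that limits the effect of a single observation.

| Rules | Learning is possible if | Learning a non-pure equilibrium fails if |
|---|---|---|
| arbitrary | $w_t/\log t\to\infty$ | $w_t=O(\log t)$ |
| stable | $w_t/\sqrt{t\log\log t}\to\infty$ | $w_t=O(\sqrt{t\log\log t})$, for almost all payoffs of the opponent |

Here 'possible' means the following. For any compact set of nondegenerate games and any $\delta>0$, after a constant is added to the weights, one pair of rules gives convergence in each of these games with chance at least $1-\delta$. This covers Shapley's example [19] and its neighbors, where even the frequencies of fictitious play can fail to converge.

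Where do two thresholds come from? A player does not see his own counts, so he cannot correct their sampling error. We show that stable opponents cannot correct it for him either. Unstable rules can: small reactions to the parities of the counts produce a restoring force, although each player sees only one parity.

Earlier positive results give the players more to work with. Fudenberg and Kreps [5] obtain convergence of behavior to a given equilibrium with rules built around that equilibrium. Players who know only their own payoffs face the obstruction of Hart and Mas-Colell [11]. It has been overcome with additional memory and with experiments that need not be best replies [4,6,12].

On the negative side, Flokas et al. [3] and Giannou et al. [7] prove that mixed equilibria are not asymptotically stable under regularized learning. The former use preservation of volume in continuous time, an idea that we carry over to sampled play. Muthukumar, Phade and Sahai [16] exclude almost sure convergence for monotone count-based rules with optimal regret in competitive $2\times2$ games. The preprint [14] shows that convergence becomes possible there without monotonicity, so it is already known that irregular use of counts can help. Our positive result concerns general-sum games in which neither player knows his own equilibrium strategy. Our basic lower bounds need no monotonicity or regularizer, and allow any number of players.

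Sections 2 and 3 set up the games and the learning model. Section 4 contains the lower bounds. Section 5 gives the convergence theorem and the rules that achieve it, and Sec. 6 concludes. The proofs are in the Appendix.

## 2 Concepts and notation

There are finitely many players, at least two. Player $i$ has a finite set $S^i$ of pure strategies, a simplex $\Sigma^i$ of mixed strategies and a multilinear payoff $u^i$. The index $-i$ refers to his opponents. A pure strategy $s$ is identified with the unit vector $e_s$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

In each round the players randomize independently and move simultaneously. The vector $n_t^i$ counts the pure strategies of player $i$ in the first $t$ rounds, and $\nu_t^i:=n_t^i/t$. Following [18], we use the word *chance* for the uncertainty due to randomization.

For a profile $\sigma$ with supports $T^i$, let $V^i$ consist of the vectors that vanish outside $T^i$ and sum to zero. Put $V:=\prod_iV^i$ and $d:=\dim V$. The profile is *non-pure* if $d\ge1$.

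Fix $s_0^i\in T^i$ for each $i$. An equilibrium $\sigma$ is *regular* if no strategy outside the supports is a best reply, and the map
$$F(\tau):=\big(u^i(s,\tau^{-i})-u^i(s_0^i,\tau^{-i})\big)_{i,\ s\in T^i\setminus\{s_0^i\}},$$
restricted to $\sigma+V$, has an invertible derivative at $\sigma$. In Lebesgue-almost all games every equilibrium is regular [9].

With two players, $u^i$ is *nondegenerate* if no strategy of the opponent has more pure best replies than there are elements in its support. Nondegenerate payoffs form an open set of full measure [20]. A game is nondegenerate if both payoffs are.

A *candidate* of player $i$ is a strategy $\sigma^{-i}$ whose support $T^{-i}$ and set of pure best replies $T^i$ have the same size. Its *label* is $(T^1,T^2)$. In a nondegenerate game there are finitely many candidates, the equilibria are the pairs of candidates with equal labels, and all equilibria are regular (Lemma 6). So a player's payoffs tell him what his opponent might play in equilibrium, but not his own probabilities.

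## 3 Assessing and deciding from counts

### 3.1 Assessment rules

By *weights* we always mean a positive, nondecreasing, concave sequence $(w_t)_{t\ge0}$ with $w_t/t\to0$. Then $w_t/t$ is nonincreasing, $w_{2t}\le2w_t$, and $w_{t+1}-w_t\le w_t/t$.

After $t$ rounds, the IDM with prior weight $w_t$ gives the following set of beliefs about player $j$:
$$\mu_t^j:=\frac{n_t^j+w_t\Sigma^j}{t+w_t}=\{\tau\in\Sigma^j:(t+w_t)\tau\ge n_t^j\}.\tag{1}$$
It contains $\nu_t^j$, and its diameter is $O(w_t/t)$. Constant weights give the model of [18]. Growing weights describe a player who adapts his caution to the sample size, instead of updating one fixed set of priors.

### 3.2 Behavior rules

In [18], behavior is a function of the parameters of the IDM. Accordingly, a *behavior rule* $\phi^i$ maps the opponents' counts, which determine $t$, to a mixed strategy. In round $t+1$ player $i$ uses $\phi_t^i:=\phi^i(n_t^{-i})$. He has no other memory.

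The rule is *myopic* if its value is always a best reply to some element of $\prod_{j\ne i}\mu_t^j$. A choice of rules for a set of games is *uncoupled* [11] if $\phi^i$ depends on the game only through $u^i$.

### 3.3 Stable rules

A rule has *sensitivity* $L_t$ at $\sigma^i$ if there is a neighborhood $U$ of $\sigma^i$ such that, for all large $t$,
$$|\phi^i(n)-\phi^i(n')|\le L_t|n-n'|$$
whenever $n,n'$ are counts of $t$ rounds and both values lie in $U$. It is *stable* if it has sensitivity $O(1/\min\{w_t,\sqrt t\})$ at every non-pure strategy.

For example, in a two-player game any Lipschitz function of the cumulative payoffs divided by $w_t$ is stable. So is any rule with finitely many values, however discontinuous.

The latter case includes the maximin criterion of [18], with suitable tie-breaking. That criterion maximizes $u^i(\tau,n_t^{-i})+w_t\min_su^i(\tau,s)$. This function of $\tau$ is linear on each cell of a fixed polyhedral subdivision, so a maximizer can always be chosen among finitely many vertices.

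## 4 Limits on learning

### 4.1 Sampling error under feedback

Let $\mathcal C(\sigma)$ be the event that $\phi_t\to\sigma$ and that eventually every $\phi_t^i$ has support $T^i$. We measure the error in the counts by Pearson's statistic
$$\chi_t^2:=\sum_i\sum_{s\in T^i}\frac{(n_t^i(s)-t\sigma^i(s))^2}{t\sigma^i(s)}.$$

**Theorem 1 (iterated logarithm under feedback)** *Let $\sigma$ be a non-pure profile. Suppose that the players with non-pure $\sigma^i$, with at most one exception, have sensitivity $O(1/\sqrt t)$ at $\sigma^i$. Then, almost surely on $\mathcal C(\sigma)$,*
$$\limsup_{t\to\infty}\frac{\chi_t^2}{2\log\log t}\ge1.$$

If the players always use $\sigma$, the classical law of the iterated logarithm gives equality, so the constant is sharp. The theorem assumes nothing about payoffs. It also assumes nothing about the speed of convergence, so the accumulated drift $\sum_{s<t}|\phi_s-\sigma|$ may be much larger than the sampling error.

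### 4.2 Too little imprecision

A myopic player can randomize only if one of his beliefs makes him indifferent. Near a regular equilibrium, this confines the counts to a distance $O(w_t)$ from $t\sigma$.

**Theorem 2 (non-convergence for any number of players)** *Let $\sigma$ be a non-pure regular equilibrium, and let all rules be myopic. The chance that $\phi_t\to\sigma$ is zero in each of these cases:*

*(a) $w_t=O(\log t)$;*

*(b) $w_t=o(\sqrt{t\log\log t})$, and all rules but at most one are stable.*

In (b), $o$ cannot be replaced by $O$. Take a two-player zero-sum game whose only equilibrium $\sigma$ is completely mixed. As long as $\sigma^{-i}$ is interior to $\mu_t^{-i}$, the maximin criterion selects $\sigma^i$. By the classical law of the iterated logarithm, this continues forever with chance close to one, for suitable weights of order $\sqrt{t\log\log t}$.

However, these players know their equilibrium strategies from the start. Having to learn them costs more.

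**Theorem 3 (non-convergence against an unknown opponent)** *Consider two players and weights $w_t=O(\sqrt{t\log\log t})$. Fix a nondegenerate $u^1$ and a stable myopic rule $\phi^1$. Then for Lebesgue-almost every $u^2$, and every myopic rule $\phi^2$, the chance that $\phi_t$ converges to a non-pure equilibrium is zero.*

## 5 Convergence results

### 5.1 Reaching both thresholds

**Theorem 4 (learning an equilibrium from counts)** *Consider two players. Let $\mathcal U^1,\mathcal U^2$ be compact sets of nondegenerate payoffs, and let $\delta>0$.*

*(a) Suppose $w_t/\log t\to\infty$. Then there are a constant $r_0$ and uncoupled behavior rules, myopic for the weights $r_0+w_t$, such that in every game in $\mathcal U^1\times\mathcal U^2$ the profile $\phi_t$ converges to an equilibrium with chance at least $1-\delta$.*

*(b) If $w_t/\sqrt{t\log\log t}\to\infty$, the rules can moreover be chosen stable.*

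If the game is drawn from any distribution with a density, the compact sets can be chosen to contain it with probability arbitrarily close to one.

We now describe the rules. The Appendix fixes constants $\eta,C_0>0$ and large integers $M,L,R$. We put
$$t_0:=MR,\qquad r_0:=t_0/\eta,\qquad R_t:=R+\eta w_t/C_0.$$

### 5.2 Agreeing on the supports

The first $t_0$ rounds bring the frequencies close to an equilibrium. Communicating through play is a familiar device [10]. The difficulty here is that a player forgets a message as soon as it can no longer be read from the counts.

Partition each $\mathcal U^i$ into finitely many *classes*. On each class the set of labels is constant, and each candidate varies by less than $1/(2M)$ in maximum norm. For every pair of classes choose a common label. Choose also a *plan* $(\tilde x,\tilde y)$: a profile with these supports, within $1/M$ of the equilibrium with that label in every game of the pair.

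By slightly perturbing the non-pure plans, we can ensure that

$(*)$ among the plans that go with a given class of a player, different plans have different components for his opponent.

For pure plans this is automatic, because the best reply to a pure strategy is unique.

For each strategy $\tau$, fix a sequence of pure strategies in its support whose counts stay within a constant of $t\tau$. (Always choosing a strategy with the largest deficit will do.) To *follow* $\tau$ in round $t$ is to play the $t$-th term.

Call a pure strategy of player $i$ *usable* if it belongs to $T^i$ for one of his labels. Number the classes of player 1 as $1,\dots,\ell_0$. For each class, fix usable strategies $a,b$, distinct if possible.

- Player 1, of class $\ell$, plays $a$ for $\ell$ rounds and then $b$ until round $L$. Afterwards he finds, among the plans of his class, the one whose $\tilde y$ is nearest to $\nu_t^2$. He follows its $\tilde x$.
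- Player 2 computes, for every class of player 1, the counts that would result if player 1 had that class and followed the correct plan after round $L$. He takes the first class that matches $n_t^1$, or any class if none does. He follows the corresponding $\tilde y$.

### 5.3 Reading one's own strategy from the opponent's counts

For $t\ge t_0$, player $i$ looks for a candidate $\sigma^{-i}$ with
$$\|z_t^{-i}\|\le C_0R_t,\qquad\text{where } z_t^{-i}:=n_t^{-i}-t\sigma^{-i}.\tag{2}$$
There will be at most one. If there is none, he plays a pure best reply to $\nu_t^{-i}$.

Otherwise its label tells him both supports. Number each of them $1,\dots,k$ in increasing order. The *base strategies* of players 1 and 2 are
$$x_t(j)\propto\exp\big(z_t^2(j)/R_t\big),\qquad y_t(j)\propto\exp\big(-z_t^1(j)/R_t\big),\qquad j=1,\dots,k.\tag{3}$$
For part (b), and whenever $k=1$, the players use these strategies.

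Whatever the payoffs, the opposite signs in (3) make play circle the equilibrium as if the game were zero-sum. We analyze it with the relative entropy, which is conserved by the replicator dynamics of zero-sum games with an interior equilibrium [13].

### 5.4 Damping the sampling error

For part (a) the players add small perturbations. Put
$$\kappa_t:=\inf_{s\ge t}\min\{R_s/\log s,\ s/R_s\},\qquad K_t:=\lfloor\kappa_t^{1/11}\rfloor.$$
Divide the rounds after $t_0$ into *periods*. A period that starts at time $t$ uses $K:=K_t$ and $\varepsilon:=1/K$. It consists of $2k$ *cycles* of $K+3$ rounds, one for each $j\in\{1,\dots,k\}$ and each choice of a *receiver*. The other player is the *sender*.

Let $X$ be $-1$ to the power of the receiver's current count of strategy 1, and define $Y$ likewise for the sender. So the receiver sees $Y$ and the sender sees $X$. Let $D:=(e_2-e_1)/2$. The players add the following vectors to their base strategies.

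| Round of the cycle | Receiver | Sender |
|---|---|---|
| $1,\dots,K$ | $0$ | $0$ |
| $K+1$ | $\varepsilon YD$ | $\varepsilon\beta XD$ |
| $K+2$ | $0$ | $\varepsilon XD$ |
| $K+3$ | $(\varepsilon Y-\varepsilon^4\beta_*)v$ | $0$ |

With $v_j:=e_j-\frac1k\sum_{l=1}^ke_l$, the parameters are
$$(\beta,\beta_*,v)=\begin{cases}(y_t(j),\,\sigma^2(j),\,v_j)&\text{if player 1 receives},\\ (x_t(j),\,\sigma^1(j),\,-v_j)&\text{if player 2 receives}.\end{cases}$$
The sender knows $\beta$ and the receiver knows $\beta_*$. A perturbation that would lead outside the simplex is omitted.

The expected effect of a cycle is, up to a small error, to add $\varepsilon^4(\beta-\beta_*)v$ to the receiver's counts. Obtaining a drift from periodic perturbations is reminiscent of Parrondo's ratchet games [8].

## 6 Overview and conclusions

The freedom left by the IDM is enough to learn equilibria from counts alone, with high chance, on compact sets of nondegenerate two-player games. The price is a prior weight that starts large and grows faster than $\log t$. Stable rules need a weight that grows faster than $\sqrt{t\log\log t}$, so their sets of beliefs must be wider than the largest sampling errors.

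The rules of Sec. 5 rely on shared conventions. They establish what the model permits, and are not offered as a description of how people play. We have not obtained convergence with chance one, for degenerate games, or for more than two players.

## A Appendix: proofs

For a non-pure $\sigma$, give $V$ the Euclidean structure $|z|_\sigma^2:=\sum_i\sum_{s\in T^i}z^i(s)^2/\sigma^i(s)$. One round of play according to $\sigma$ then has identity covariance.

Let $\Lambda$ be the lattice of integer points of $V$, and let $\Pi$ be a fundamental parallelepiped. Let $\omega$ be the volume of the unit ball divided by that of $\Pi$. The *size* of a set of count profiles of $t$ rounds is the largest number of its elements that agree outside the supports.

**Lemma 5 (used to prove Theorems 1–3)** *Suppose the players with non-pure $\sigma^i$, with at most one exception, have sensitivity $L_t$ at $\sigma^i$. Consider disjoint windows $[t_j,t_j+m_j)$ with $m_j\to\infty$, over which the sums of $L_t^2$ are uniformly bounded. Let $A_j$ be sets of count profiles of size at most $\omega(\lambda_j^2m_j)^{d/2}$, where $1\le\lambda_j\le m_j^{1/10}$. If*
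$$\sum_j\exp\big(-(1+\theta)\lambda_j^2/2\big)=\infty\quad\text{for some }\theta>0,$$
*then, almost surely on $\mathcal C(\sigma)$, we have $n_{t_j+m_j}\notin A_j$ for infinitely many $j$.*

**Proof of Lemma 5.** *Localization.* Let $U^i$ be the set of strategies on $T^i$ within distance $\epsilon$ of $\sigma^i$, where $\epsilon$ is small and is chosen below. Condition on a history of some large length $t_*$. By countable additivity, it suffices to show that the following event is null: $\phi_t\in\prod_iU^i$ for all $t\ge t_*$, and $n_{t_j+m_j}\in A_j$ whenever $t_j\ge t_*$.

On this event, $\xi_t:=n_t-n_{t_*}-(t-t_*)e_{s_0}$ lies in $\Lambda$. View the rule of player $i$ at time $t$ as a function of $\xi^{-i}$. Keep its values where they lie in $U^i$, and extend it from there to a map $f_t^i\colon V^{-i}\to U^i$. Except for the exceptional player, this can be done with Lipschitz constant $L_t$: use Kirszbraun's extension theorem and then project onto $U^i$.

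Let $P$ be the law of the Markov chain on $\Lambda$ driven by the $f_t^i$. It agrees with the original process until some $\phi_t^i$ leaves $U^i$. We show that, for large $j$, any state at time $t_j$, and any $A\subseteq\Lambda$ with at most $\omega(\lambda_j^2m_j)^{d/2}$ points,
$$P(\xi_{t_j+m_j}\notin A)\ge c\exp\big(-(1+\theta)\lambda_j^2/2\big),\tag{A.1}$$
where $c>0$ is independent of $j$. The Markov property then gives the lemma. We drop the index $j$.

*Moving in turn.* Define a second law $Q$, under which the players move one after another within each round, the exceptional player first. Each evaluates $f_t^i$ at the state as updated so far. For fixed $\xi^{-i}$, the move of player $i$ is a convolution in $\xi^i$. Hence all transition matrices of $Q$ are doubly stochastic.

The chances of the strategies in the supports are bounded below. So the likelihood ratio $\varrho$ of $Q$ to $P$ for one round is bounded, equals $1+O(L_t)$, and has conditional $P$-mean one. For $p\ge2$, Taylor's formula bounds the conditional mean of $\varrho^p$ by $1+C_pL_t^2$. The likelihood ratio for the whole window thus has a bounded $p$-th moment. By Hölder's inequality, every event $E$ in the window satisfies
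$$P(E)\ge c_p\,Q(E)^{p/(p-1)}.\tag{A.2}$$

*A Gaussian component.* Fix a small $\alpha>0$. Let $\gamma_B$ be the centered Gaussian density on $V$ with covariance $B$ times the identity. Choose $a$ such that the ball of radius $a$ carries at least a fraction $1-\alpha$ of the second moment of $\gamma_1$. Put
$$g:=(1-\alpha)^2\gamma_B\,1_{\{|z|_\sigma\le a\sqrt B\}},\qquad q:=\textstyle\int g<1.$$

Split the window into $h:=\lfloor m/B\rfloor$ blocks of $B$ rounds, after conditioning on the remaining rounds, which we place first. Let $\xi_{(l)}$ be the state after $l$ blocks, and define
$$Z_l:=\xi_{(l)}-lB(\sigma-e_{s_0})+\upsilon_l,$$
where the $\upsilon_l$ are independent and uniform on $\Pi$. Under $Q$ this is a Markov chain. Its transition densities $b_l(z,z')$ are the block transition chances divided by $\operatorname{vol}\Pi$, so they integrate to one in each variable.

Choose $B$ large. Then choose $\epsilon$ so small that every sequence of $B$ pure profiles has at least $1-\alpha$ times the chance it has under constant play of $\sigma$. The local limit theorem for multinomial distributions gives
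$$b_l(z,z')\ge g(z'-z)\quad\text{for all }z,z'.$$

*Rearrangement.* For $E\subseteq V$ of finite volume, let $E^*$ be the centered ball of the same volume. Let $W_0$ be uniform on $\Pi^*$, and let $W_l$ have independent increments with law $g(z)\,dz+(1-q)\delta_0$. We claim that
$$Q(Z_l\in E)\le\Pr(W_l\in E^*)\quad\text{for all such }E.\tag{A.3}$$

This is clear for $l=0$. Suppose it holds for $l$. Let $f$ and $\bar f$ be the densities of $Z_l$ and $W_l$, and let $f^*$ be the symmetric decreasing rearrangement of $f$. Then $f^*$ gives no more mass than $\bar f$ to any centered ball. The function $g*1_{E^*}$ is symmetric decreasing, so it is a mixture of indicators of such balls. Riesz's rearrangement inequality [15, Thm. 3.7] is the first step in
$$\int_Eg*f\le\int_{E^*}g*f^*=\int f^*\,(g*1_{E^*})\le\int_{E^*}g*\bar f.$$

For the rest of the kernel, put $\psi(z):=(1-q)^{-1}\int_E\big(b_l(z,z')-g(z'-z)\big)dz'$. Double stochasticity gives $0\le\psi\le1$ and $\int\psi=\operatorname{vol}E$. Hence
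$$\int f\psi\le\int_{E^*}f^*\le\int_{E^*}\bar f.$$
Adding the first bound to $1-q$ times the second proves (A.3) for $l+1$.

*Conclusion.* Apply (A.3) to the appropriate translate of $A+\Pi$. This gives
$$Q(\xi_{t+m}\notin A)\ge\Pr(|W_h|_\sigma>\lambda\sqrt m).$$
In an orthonormal basis, each coordinate of an increment of $W$ is bounded and symmetric, with variance at least $(1-\alpha)^3B$.

Cramér's theorem [17, Ch. VIII] states that the standardized sum of $h$ bounded i.i.d. variables has upper tails asymptotically equal to the standard normal ones, uniformly for arguments between $0$ and $o(h^{1/6})$. The last chance is therefore at least $c\exp\big(-\lambda^2/(2(1-\alpha)^4)\big)$ for large $m$. Taking $\alpha$ small, and $p$ large in (A.2), gives (A.1). $\square$

**Proof of Theorem 1.** Let $0<b<b'<1$, and choose an integer $\Gamma>1$ with $b/(1-1/\Gamma)<b'$. Take $t_j=\Gamma^j$ and $m_j=t_{j+1}-t_j$. The sums of $L_t^2$ over these windows are bounded.

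Let $A_j$ consist of the count profiles of $t_{j+1}$ rounds with $\chi^2\le2b\log\log t_{j+1}$. Those that agree outside the supports are points of a translate of $\Lambda$, lying in a ball of squared radius at most $2b\,t_{j+1}\log\log t_{j+1}$. For large $j$, the size of $A_j$ is thus at most $\omega(2b'm_j\log j)^{d/2}$.

Lemma 5 applies with $\lambda_j^2=2b'\log j$ and $1+\theta=1/b'$. So the upper limit is at least $b$. Now let $b$ increase to 1 along a sequence. $\square$

**Lemma 6 (nondegenerate games)** *A nondegenerate $u^i$ has at most one candidate for each label. Near $u^i$, the set of labels is constant and the candidates vary continuously. For each candidate there is a completely mixed $\pi\in\Sigma^{-i}$ to which all strategies in $T^i$ are best replies.*

*On a compact set of nondegenerate payoffs there is a common lower bound $\eta>0$ for the positive components of the candidates, the components of the $\pi$, and the distances $\|\cdot\|$ between different candidates of one payoff.*

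*The equilibria of a nondegenerate game are the pairs of candidates with equal labels, and they are regular.*

**Proof of Lemma 6.** Given a candidate, consider the linear map from $V^{-i}$ to the payoff differences within $T^i$. Suppose it vanishes at some $v\ne0$. Move from the candidate along $v$ until a component reaches zero or a new best reply appears. Either outcome contradicts nondegeneracy. So the map is injective, and it is invertible because the dimensions agree.

This gives uniqueness, and shows that each candidate persists continuously under small changes of $u^i$. No new labels appear nearby. Indeed, in a limit of candidates with a fixed label, the support can only shrink and the set of best replies can only grow. Nondegeneracy forbids either change.

To obtain $\pi$, mix the candidate with a small multiple of the uniform strategy, and restore the equalities within $T^i$ by a small correction in $V^{-i}$. The same multiple works for nearby payoffs. Compactness then gives $\eta$.

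In an equilibrium, each support consists of best replies to the other strategy. By nondegeneracy the supports have equal size and there are no further best replies, so both strategies are candidates with the same label. The converse is immediate. Regularity follows from the invertibility above. $\square$

**Lemma 7 (used to prove Theorems 2 and 3)** *Let $\sigma$ be a regular equilibrium and let all rules be myopic. Almost surely on $\{\phi_t\to\sigma\}$, the event $\mathcal C(\sigma)$ occurs and*
$$|n_t-t\sigma|\le Cw_t+O(1).$$
*The last term may be random. The constant $C$ is not, and it is uniform over compact sets of nondegenerate two-player games.*

**Proof of Lemma 7.** The strong law for martingales gives $\nu_t\to\sigma$. All beliefs are within $O(w_t/t)$ of $\nu_t$. So eventually only strategies in the supports are best replies, and $\nu_t$ is within $O(1/t)$ of $\sigma+V$.

Eventually all strategies in $T^i$ have positive chance, so they are best replies to one and the same belief. Hence $|F(\nu_t)|\le C'w_t/t$. The inverse function theorem gives the bound. Uniformity follows from Lemma 6. $\square$

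**Proof of Theorem 2.** (a) Choose $i$ and $s$ with $p:=\sigma^i(s)\in(0,1)$. By Lemma 7, there is a $C_1$ such that convergence almost surely implies $|n_t^i(s)-tp|\le C_1\log t$ for all large $t$.

Realize the randomization by independent uniform variables $\upsilon_t$ on $[0,1]$, so that $s$ is played in round $t+1$ when $\upsilon_t<\phi_t^i(s)$. Fix a small $\epsilon>0$, and consider a window of $m=\lceil5C_1\epsilon^{-1}\log t\rceil$ rounds starting at $t$. By Stirling's formula, the chance that $\upsilon<p-\epsilon$ in at least $(p+\epsilon)m$ of these rounds is at least $\exp(-C_2\epsilon^2m)$ for large $t$, where $C_2$ depends only on $p$. For small enough $\epsilon$ this exceeds $t^{-1/2}$.

Over consecutive windows these events are independent, and their chances have infinite sum. So infinitely many of them occur. Once $\phi_t^i(s)\ge p-\epsilon$, each of them raises $n_t^i(s)-tp$ by at least $5C_1\log t$. This contradicts the bound.

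(b) By (a) we may assume $w_t\to\infty$. Suppose first that $w_t<\sqrt t$ infinitely often. Choose such times $t_j$ far apart, and put $m_j=\lceil w_{t_j}^2\rceil\le t_j$. By stability, the sums of $L_t^2$ over these windows are bounded. By Lemma 7, convergence eventually puts $n_{t_j+m_j}$ within $3Cw_{t_j}$ of $(t_j+m_j)\sigma$. These sets have size $O(m_j^{d/2})$. So Lemma 5, with constant $\lambda_j$, shows that convergence has chance zero.

Otherwise $w_t\ge\sqrt t$ eventually, and the sensitivities are $O(1/\sqrt t)$. On convergence, Lemma 7 gives $\chi_t^2=o(\log\log t)$, which Theorem 1 excludes. $\square$

**Proof of Theorem 3.** By the preceding proof we may assume that $w_t\ge\sqrt t$ eventually. Fix

- a compact set $\mathcal U^2$ of nondegenerate payoffs,
- a non-pure candidate $\sigma^2$ of player 1, with label $(T^1,T^2)$, and
- a vector $o$ of counts for the strategies outside $T^2$.

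Call $\sigma^1$ *attainable* if there are $u^2\in\mathcal U^2$ and a myopic $\phi^2$ with the following properties. The profile $(\sigma^1,\sigma^2)$ is an equilibrium, and with positive chance $\phi_t$ converges to it while the counts of player 2 outside $T^2$ are eventually $o$. We show that only finitely many strategies are attainable.

Take $m$ of them, with corresponding equilibria $\sigma_1,\dots,\sigma_m$, and disjoint neighborhoods $U_l$ of the $\sigma_l^1$. Let $A_{t,l}$ consist of the count profiles $n$ of $t$ rounds such that
$$|n-t\sigma_l|\le2Cw_t,\qquad n^2=o\text{ outside }T^2,\qquad\phi^1(n^2)\in U_l.$$
Here $C$ is the uniform constant of Lemma 7.

The sets of vectors $n^2$ that occur for different $l$ are disjoint, and together they have $O(w_t^{d/2})$ elements. For fixed counts outside $T^1$, there are $O(w_t^{d/2})$ possibilities for $n^1$. So for each $t$, some $A_{t,l}$ has size at most $C'w_t^d/m$, with $C'$ independent of $m$.

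Take $t=2^{j+1}$, so that $w_t^2=O(2^j\log j)$. By Lemma 6, the constants $\omega$ of the $\sigma_l$ have a positive lower bound independent of $m$. If $m$ is large enough, then for every large $j$ some $A_{2^{j+1},l}$ has size at most $\omega(2^j\log j)^{d/2}$. One $l$ has this property for a set of indices $j$ with $\sum1/j=\infty$.

Apply Lemma 5 to the corresponding windows $[2^j,2^{j+1})$, with $\lambda_j^2=\log j$ and $\theta=1$. It shows that $n_t\notin A_{t,l}$ infinitely often, almost surely on $\mathcal C(\sigma_l)$. By Lemma 7, this contradicts the attainability of $\sigma_l^1$.

Countably many choices of $\mathcal U^2$, $\sigma^2$ and $o$ cover all nondegenerate cases, so only countably many strategies are attainable in all. For each of them, the equilibrium condition makes player 2 indifferent between two pure strategies against it. This confines $u^2$ to a hyperplane. Countably many hyperplanes, together with the degenerate payoffs, form a null set. Since a nondegenerate game has finitely many equilibria, the theorem follows. $\square$

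**Lemma 8 (used to prove Theorem 4)** *Consider a cycle of Sec. 5.4 in which the base strategies and $\beta\in[0,1]$ are held constant. Suppose all components of the base strategies on the supports are at least $c_0>0$, and $K$ is large. Given any past, the expected sum of the perturbations is*
$$\varepsilon^4(\beta-\beta_*)v+O(e^{-cK})\ \text{ for the receiver},\qquad O(e^{-cK})\ \text{ for the sender},$$
*where $c>0$ depends only on $c_0$.*

**Proof of Lemma 8.** Let $a$ and $b$ be one minus twice the base chance of strategy 1, for the receiver and the sender respectively. Then $|a|,|b|\le1-2c_0$. After $K$ rounds, $X$ and $Y$ are independent with means $\pm a^K$ and $\pm b^K$. At the cost of an error $O(e^{-cK})$, we may take them to be independent and uniform.

Adding $rD$ to a strategy adds $r$ to the mean of the factor $\pm1$ by which its parity is multiplied. The perturbations of round $K+1$ have mean zero. The parities $X',Y'$ after that round satisfy
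$$\mathbb EX'=\mathbb E[X(a+\varepsilon Y)]=0,\qquad\mathbb EY'=\mathbb E[Y(b+\varepsilon\beta X)]=0,$$
$$\mathbb E[X'Y']=\mathbb E[XY(a+\varepsilon Y)(b+\varepsilon\beta X)]=\varepsilon^2\beta.$$
So the perturbation of round $K+2$ also has mean zero. After that round the sender's parity has mean $\mathbb E[Y'(b+\varepsilon X')]=\varepsilon^3\beta$. Round $K+3$ therefore contributes $\varepsilon^4(\beta-\beta_*)v$. $\square$

**Proof of Theorem 4.** Let $\eta$ be given by Lemma 6 for both $\mathcal U^i$, and let $N:=\max_i|S^i|$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\eta$ and $N$. We choose $C_0$, $M$, $L$ and $R$ in this order, uniformly over the games. In a given game, let $\sigma$ be the equilibrium with the chosen label, and put $z_t:=n_t-t\sigma$.

*The relative entropy.* Suppose $k\ge2$, and give $V$ the ordinary inner product. For $v=(v^1,v^2)\in V$, let $x\propto\exp(v^2)$ and $y\propto\exp(-v^1)$, and put
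$$H(v):=\sum_j\sigma^1(j)\log\frac{\sigma^1(j)}{x(j)}+\sum_j\sigma^2(j)\log\frac{\sigma^2(j)}{y(j)}.$$
This function is convex and nonnegative, with bounded first and second derivatives. It vanishes at a single point $v_*$, and $|v_*|\le C$. With the orthogonal skew map $J(a,b):=(b,-a)$,
$$\nabla H=(\sigma^2-y,\ x-\sigma^1),\qquad J\nabla H=(x-\sigma^1,\ y-\sigma^2).\tag{A.4}$$

Let $\bar z_t$ be the orthogonal projection of $z_t$ onto $V$, and put $H_t:=H(\bar z_t/R_t)$. At the point $\bar z_t/R_t$, the strategies $x,y$ are those of (3). So under base play the expected increment of $\bar z_t$ is $J\nabla H$. If $\|z_t\|\le2R_t$, then $H_t\le\bar H:=8+2\log N$.

Call time $t$ *safe* if $H_t\le\bar H+2$ and all counts outside the supports are at most $2R$. At safe times, all components of $x_t$ and $y_t$ are at least $c$. This has two consequences.

First, the components of $z_t^i$ on the support differ by at most $CR_t$. Since all its components sum to zero, $\|z_t\|\le C_0R_t$ for a constant $C_0\ge2$, which we now fix.

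Second, because relative entropy is bounded by chi-square divergence,
$$|\nabla H|^2\ge cH.\tag{A.5}$$

*Myopia and stability.* For given $M$ and large $R$, we have $R_t/t\le2/M$ for all $t\ge t_0$. If $M$ is large, the boxes (2) of different candidates are therefore at least $\eta t/2$ apart.

For $t<t_0$, each player plays a usable strategy. It is a best reply to some $\pi$ from Lemma 6. Since $r_0\eta=t_0$, this $\pi$ belongs to the set (1) for the weight $W:=r_0+w_t$.

Now let $t\ge t_0$, and suppose (2) holds. Every strategy on $T^i$ is a best reply to
$$\frac{t\sigma^{-i}+W\pi}{t+W}.$$
This belief belongs to (1), because $\|z_t^{-i}\|\le C_0R_t\le\eta W$ when $M\ge C_0$. If (2) fails, the player replies to $\nu_t^{-i}$, which also belongs to (1). So the rules are myopic. They are uncoupled by construction.

In part (b), the rules take non-pure values only inside the boxes, on each of which they are $C/R_t$-Lipschitz. The boxes are $\eta t/2$ apart and $R_t/\sqrt t\to\infty$, so these rules are stable.

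*The opening.* As long as player 1 has made no mistake, player 2 can follow a wrong plan only when the counts computed for the true class coincide with those for a class with a different plan.

This cannot happen for $2\ell_0<t\le L$. If $a\ne b$, the counts $\ell e_a+(t-\ell)e_b$ reveal $\ell$. If $a=b$, they reveal that $b$ is the only usable strategy, which determines the plan by $(*)$.

For $t\ge L$, the difference between two such computed counts is a fixed vector plus $t(\tilde x-\tilde x')+O(1)$. Here $\tilde x\ne\tilde x'$ by $(*)$, and the $O(1)$ is independent of $L$. So the number of times the difference vanishes is bounded independently of $L$.

Player 2 thus makes at most $C_1$ mistakes, with $C_1$ independent of $L$ and $R$. Hence $\|\nu_t^2-\tilde y\|\le(C_1+C)/t$. For large $L$, property $(*)$ and induction on $t$ show that player 1 always identifies the correct plan.

It follows that $\|n_{t_0}-t_0(\tilde x,\tilde y)\|$ is bounded independently of $R$. For large $R$ we get
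$$\|z_{t_0}\|\le t_0/M+R=2R.$$
If $k=1$, then $z_t$ stays constant and $\sigma$ is played forever. So assume $k\ge2$. Then $t_0$ is safe and $H_{t_0}\le\bar H$. At safe times only strategies in the supports are played. It remains to show that, with chance at least $1-\delta$, all later times are safe and $H_t\to0$.

*Convergence in part (b).* The increments $\rho_t:=R_{t+1}-R_t$ are nonincreasing, tend to zero, and are at most $2/M$ for $t\ge t_0$. Put $\zeta_t:=\bar z_t-R_tv_*$ and
$$G_t:=R_tH_t+\rho_t\langle Jv_*,\zeta_t\rangle.$$
Because $H$ is convex and $H(v_*)=0$, the function $r\mapsto rH(v_*+\zeta/r)$ is nonincreasing. At a safe time, Taylor's formula therefore gives
$$G_{t+1}-G_t\le\langle\nabla H+\rho_tJv_*,\ \zeta_{t+1}-\zeta_t\rangle+C/R_t+C(\rho_t-\rho_{t+1})R_t.$$

By (A.4), the conditional mean of $\zeta_{t+1}-\zeta_t$ is
$$J\nabla H-\rho_tv_*=J(\nabla H+\rho_tJv_*).$$
As $J$ is skew, the inner products above are the bounded increments of a martingale $\mathcal M_t$, which we start at zero and stop at the first unsafe time. Summing, with summation by parts in the last term, we obtain up to and including that time
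$$H_t\le\frac{R_{t_0}}{R_t}\bar H+C\rho_t+\frac C{R_t}\Big(\rho_{t_0}R_{t_0}+\sum_{s=t_0}^{t-1}\rho_s^2\Big)+\frac1{R_t}\Big(\mathcal M_t+\sum_{s=t_0}^{t-1}\frac C{R_s}\Big).$$

The two middle terms are at most $C/M$ and tend to zero. Azuma's maximal inequality, applied at dyadic times, shows that with chance at least $1-\delta$,
$$\mathcal M_t\le C_\delta\sqrt{t\log\log t}\quad\text{for all }t\ge t_0,$$
where $C_\delta$ is independent of $t_0$. Since $w_t/\sqrt{t\log\log t}\to\infty$, the last term then has an upper bound that tends to zero and is uniformly small for large $R$. So for large $M$ and $R$ we have $H_t\le\bar H+1$ throughout, and $H_t\to0$.

*Convergence in part (a).* The sequence $\kappa_t$ is nondecreasing, tends to infinity, and satisfies $\kappa_{2t}\le2\kappa_t$. For large $R$ we have $\kappa_{t_0}\ge M/2$. So $K_t$ is as large as we wish from the start, and
$$K_{2t}\le2K_t,\qquad K_t^{11}\log t\le R_t\le t/K_t^{11}.\tag{A.6}$$

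Consider a period that starts at a safe time $t$ with $H_t\le\bar H+1$. During it, $\bar z/R$ changes by at most $CK/R_t$. The same holds for $H$ and the base strategies. So the whole period is safe, and no perturbation is omitted.

Freeze the base strategies, and the $\beta$, at their initial values. This changes the law of the period by $O(K^2/R_t)$ in total variation, and hence the expected increment of $\bar z$ by $O(K^3/R_t)$. Now sum Lemma 8 over the $2k$ cycles and use (A.4). The expected increment is
$$2k(K+3)J\nabla H-K^{-4}\nabla H+O(e^{-cK}+K^3/R_t).$$

The growth of $R_t$ moves $\bar z/R$ by a further $O(K/t)$. Taylor's formula, the skewness of $J$, (A.5) and (A.6) bound the expected change in $H$ by
$$\big(-cK^{-4}H_t+CK^{-8}\big)/R_t.$$
Call the period *high* if $H_t\ge1/K$. For a high period this bound is at most $-c/(K^5R_t)$.

Index the periods by $p$, with starting times $t(p)$ and starting values $H_{(p)},K_{(p)},R_{(p)}$. Let $\mathcal M_{(p)}$ be the martingale part of $H_{(p)}$, stopped when $H_{(p)}$ first exceeds $\bar H+1$. Put $m_p:=\lceil K_{(p)}^6R_{(p)}\rceil$. By (A.6), the $m_p$ periods from $p$ onward end before time $2t(p)$. So $K$ and $R$ at most double during them.

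Azuma's maximal inequality gives
$$\Pr\Big(\max_{q\le m_p}|\mathcal M_{(p+q)}-\mathcal M_{(p)}|>1/K_{(p)}\Big)\le2\exp\big(-cR_{(p)}/K_{(p)}^{10}\big)\le2\,t(p)^{-cK_{(p)}}.$$
For large $M$ these chances sum to less than $\delta$. Suppose none of these events occurs.

Consider a run of high periods that starts at $p$ with $H_{(p)}\le\bar H$. While it lasts, and for $q\le m_p$,
$$H_{(p+q)}\le H_{(p)}+\frac1{K_{(p)}}-\frac{cq}{K_{(p)}^5R_{(p)}}.$$
The right-hand side is at most $\bar H+1$, and it is negative for $q=m_p$. So the run ends, and no stopping occurs during it.

If the very first period is high, its run starts with $H\le\bar H$. Any other run follows a period that is not high, so it starts with $H_{(p)}\le3/K_{(p)}\le\bar H$, and stays below $4/K_{(p)}$. Hence all times are safe and $H_t\to0$.

The base strategies therefore converge to $\sigma$. The perturbations are $O(1/K_t)$, so $\phi_t\to\sigma$. $\square$

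The use of rearrangement in Lemma 5 is modeled on comparison theorems for parabolic equations, such as those of [1].
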